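# On the Search for the Mode of a Unimodal Density in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the search for a point of high density from a sample $X_1,\ldots,X_n$ of an unknown density $f$ on $\mathbb R^d$, $d\ge2$, with convex level sets. No smoothness is assumed. Let $\lambda_p$ be the upper $p$-quantile of $f(X_1)$. We select an observation $\theta_n$ such that $\lambda_p/f(\theta_n)$ is bounded in probability, uniformly in $f$ and $d$, as soon as $np\ge\exp(C\sqrt d\log d)\log n$. Conversely, for large $d$ and $p\le 1/10$, no estimate reliably reaches a fixed fraction of $\lambda_p$ when $np\le\exp(c\sqrt d)$. For log-concave densities, we deduce the exact first-order value of the minimax regret in probability, for the loss $\log(\sup f/f(x))$. When $d\to\infty$ and $\log n=o(d^2)$, it is equivalent to $d\rho$, where $\rho\le1$ solves $\rho-1-\log\rho=(\log n)/d$. The observation $\theta_n$ attains it when $\log n$ is of order $d$. These results concern the sample size, not the computing time.

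*Index Terms* — Multivariate probability density, mode, high dimension, log-concavity, minimax theory, optimal transport.

*AMS Classification*: 62G05, 62C20, 52A23.

## 1 Introduction

Estimating the mode of a density $f$ on $\mathbb R^d$ from independent observations $X_1,\ldots,X_n$ is a classical problem, going back to Parzen [16]. For fixed $d$ it is well understood. Optimal and adaptive rates were obtained by Tsybakov [20] and Klemelä [12] under smoothness conditions, and by Arias-Castro, Qiao and Zheng [3] under conditions on the sharpness of the peak. Sager [18] proposed a method based on convex sets of small volume.

Abraham, Biau and Cadre [1, 2] observed that a search grid is hard to place when $d$ is large, whereas the sample falls by itself in the regions of high density. They therefore maximized a kernel estimate over $S_n=\{X_1,\ldots,X_n\}$, and gave in [2] conditions under which this restriction leaves the limit law unchanged. The same device is used with other density estimates by Dasgupta and Kpotufe [6] and by Sinha and Tosh [19]. Although the device was intended for large $d$, these analyses treat $d$ as a constant. Two questions thus remain. How many observations are needed to find a point of high density when $d$ is large? And is $S_n$ then a good grid?

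One may expect the first answer to be exponential in $d$. Indeed, Kur, Dagan and Rakhlin [14] proved that estimating a log-concave density to a fixed accuracy takes $e^{cd}$ observations. The usual windows also suggest this answer. An ellipsoid inscribed in a convex level set may fill only an exponentially small part of it. Arbitrary convex windows overfit, since the convex hull of a subexponential sample may have negligible volume (Elekes [8]).

We show that the answer is much smaller. For densities with convex level sets, the sample size needed to reach, up to a constant factor, the height of the best fraction $p\le1/10$ of the population is
$$p^{-1}\exp\big(d^{1/2+o(1)}\big),$$
up to a factor logarithmic in $1/p$. The upper bound is achieved by a point of $S_n$, and the lower bound holds for all estimates. For log-concave densities and $\log n=o(d^2)$, we also obtain the minimax regret with its exact constant as $d\to\infty$. When $\log n$ is of order $d$, this constant is again achieved by a point of $S_n$. To our knowledge, neither a subexponential guarantee for this class nor the exact regret was known.

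The main tool is a small dictionary of windows, built by smoothing the transport map from the Gaussian measure to a convex body. The exponent $\sqrt d$ and the use of Hermite expansions have a precedent in Klivans, O'Donnell and Servedio [13], who learn convex sets from labelled Gaussian data. Here there are no labels and no known reference distribution. Our lower bound builds on the Poisson deletion process of Eldan [7].

Section 2 defines the estimates and states the results. Section 3 contains the proofs.

## 2 Notation, hypotheses and main results

### 2.1 Construction of the estimates

We write $\|.\|$ for the Euclidean norm, $B$ for the closed unit ball, $|A|$ for the Lebesgue measure of $A$, and $\mu$ for the law of $X_1$. Half-spaces are closed. The letters $C,C_0,C_1,\ldots$ denote universal constants, and $C$ may change from line to line. A Borel function $h:\mathbb R^d\to[0,\infty]$ is called *unimodal* if $\{h\ge\lambda\}$ is convex for every $\lambda>0$. Each result uses one of the following hypotheses.

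**H1** The density $f$ is unimodal;

**H2** The density $f$ is log-concave and upper semicontinuous;

**H3** The density $f$ is a mixture of densities satisfying **H2**, with all weights at least $w>0$.

Note that **H2** implies **H1**, while **H3** allows several modes. Under **H1** alone, $f$ may be almost flat, so that the location of the mode cannot be estimated uniformly. It may also carry a spike of negligible mass, so that $\sup f$ is out of reach. We therefore compare the height of an estimate with the quantile
$$\lambda_p(f)=\sup\{\lambda>0:\mathbf P(f(X_1)\ge\lambda)\ge p\},\qquad 0<p<1.$$
One has $\mathbf P(f(X_1)>\lambda_p(f))\le p\le\mathbf P(f(X_1)\ge\lambda_p(f))$. Thus $\lambda_{1/N}(f)$ is the typical height obtained by maximizing $f$ *itself* over $N$ observations.

For $0<\varepsilon\le1/2$, set
$$L=\log(2d/\varepsilon),\qquad \psi(d,\varepsilon)=\sqrt{dL\log(e+d/L)}.$$
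For fixed $\varepsilon$, $\psi$ is of order $\sqrt d\log(2d)$, and $\psi=o(d)$ whenever $L=o(d)$. Let $\Sigma$ be the simplex with vertices $0,e_1,\ldots,e_d$, and let $\mathcal K$ be the class of convex bodies $K$ such that $\Sigma\subset K\subset[-4d^2,4d^2]^d$.

**Proposition 2.1 (A DICTIONARY OF WINDOWS)** *For all $d\ge1$ and $0<\varepsilon\le1/2$, there is a finite family $\mathcal D_\varepsilon$ of bounded Borel sets, with $\log\operatorname{card}\mathcal D_\varepsilon\le e^{C_0\psi(d,\varepsilon)}$, such that every $K\in\mathcal K$ admits $S\in\mathcal D_\varepsilon$ satisfying*
$$|S|\ge e^{-C_0\psi(d,\varepsilon)}|K|\qquad\text{and}\qquad|S\setminus K|\le\frac{\varepsilon}{16d}|S|.$$

Let $n\ge3$, and take three disjoint blocks of $m=\lfloor n/3\rfloor$ observations.

The first block positions the windows. Call *frame* any affine bijection sending the vertices of $\Sigma$ to points of this block. For $j\ge1$, let $\mathcal W_j$ consist of the images of the sets of $\mathcal D_{2^{-j}}$ under all frames, together with all simplices with rational vertices.

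The second block, with empirical measure $\mu_m$, scores the windows. Put
$$\Delta_j^2=\frac4m\log\Big(2^{j+4}\,n^{(d+2)^2}\operatorname{card}\mathcal D_{2^{-j}}\Big),\qquad Q_j(A)=\frac{\big(\sqrt{\mu_m(A)}-\Delta_j\big)^2}{|A|},$$
with the convention that $Q_j(A)=0$ if $\mu_m(A)<4\Delta_j^2$ or $|A|=0$.

The third block is the grid. Choose $\hat\jmath\ge1$ and $\hat W\in\mathcal W_{\hat\jmath}$ maximizing $Q_j(W)$ up to a factor $1-1/n$, and let
$$\theta_n=\text{the first observation of the third block that falls in }\hat W.$$

As in [2], we also consider an estimate that is not restricted to the sample. Set
$$f_n(x)=\sup_{j\ge1}\ \sup_{W\in\mathcal W_j}\ \inf_{H\ni x}Q_j(W\cap H),$$
where $H$ ranges over half-spaces, and let $\hat\theta_n$ maximize $f_n$ over $\mathbb Q^d$ up to a factor $1-1/n$. Under **H1**, $f_n$ is a lower confidence envelope for $f$, in the spirit of the univariate envelopes of Hengartner and Stark [10].

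All choices follow fixed enumerations, and an estimate that is undefined is set equal to $X_1$. Neither estimate depends on $p$ or $\varepsilon$. We make no claim of computational efficiency, as the dictionaries are very large.

### 2.2 The sample size needed to reach a given height

**Theorem 2.1 (UPPER BOUND)** *Let $d\ge1$, $n\ge3$, $0<p<1$ and $0<\varepsilon\le1/2$ satisfy*
$$np\ge\varepsilon^{-2}e^{C_1\psi(d,\varepsilon)}\log n.\tag{2.1}$$
*If* **H1** *holds, then, for every $a>0$,*
$$\mathbf P\big(f(\theta_n)<a\lambda_p(f)\big)\le2a+3/n,\tag{2.2}$$
$$\mathbf P\big(f(\hat\theta_n)<(1-\varepsilon)\lambda_p(f)\big)\le2/n.\tag{2.3}$$
*More generally, let $f$ be any density such that $f\ge wg$ for some $w>0$ and some unimodal density $g$. If (2.1) holds with $wp$ in place of $p$, then (2.2) holds with $w\lambda_p(g)$ in place of $\lambda_p(f)$.*

Take $d\ge2$, $0<a<1$, $\varepsilon=1/2$ and $p=a/N$. Under **H1**, we obtain
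$$\mathbf P\Big(f(\theta_n)<a\max_{i\le N}f(X_i)\Big)\le3a+\frac3n\qquad\text{whenever}\qquad\frac n{\log n}\ge\frac Na\,e^{C\sqrt d\log d}.$$
In this sense, not knowing $f$ costs a factor $e^{C\sqrt d\log d}\log n$ in sample size. The next result shows that a factor $e^{c\sqrt d}$ must be paid, even by estimates allowed to leave the sample.

**Theorem 2.2 (LOWER BOUND)** *For every $a\in(0,1)$, there exist $c_a>0$ and $d_a$ with the following property. If $d\ge d_a$, $0<p\le1/10$ and $np\le e^{c_a\sqrt d}$, then for every estimate $T_n$, randomized or not, there is a density $f$ satisfying* **H1** *such that*
$$\mathbf P\big(f(T_n)<a\lambda_p(f)\big)\ge2/5.$$
*When $p=1/10$, $f$ can be chosen to satisfy* **H2**.

The two bounds differ by the factor $\log n$ and by the factor $\log d$ in the exponent. We leave these gaps open.

### 2.3 Application

Define the *regret* of a point $x$ by $V_f(x)=\log(\sup f/f(x))\in[0,\infty]$. Let $R(n,d)$ be the infimum of the numbers $r$ for which some estimate $T_n$ satisfies
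$$\mathbf P\big(V_f(T_n)>r\big)\le1/3\quad\text{for every }f\text{ on }\mathbb R^d\text{ satisfying }\mathbf{H2}.$$
For comparison, the mean of a log-concave density has regret at most $d$, and this is sharp (Fradelizi [9]). For $\alpha\ge0$, let $\rho(\alpha)$ be the solution in $(0,1]$ of
$$\rho-1-\log\rho=\alpha.$$

**Theorem 2.3 (EXACT MINIMAX REGRET)** *Let $d\to\infty$, let $n=n_d$ satisfy $\log n=o(d^2)$, and put $\alpha=(\log n)/d$. Then*
$$R(n,d)=(1+o(1))\,d\rho(\alpha).$$
*Assume moreover that $\alpha$ stays away from $0$. Then $R(n,d)=d\rho(\alpha)+O(\sqrt d\log d)$ and, for every $\eta>0$, uniformly under* **H2**,
$$\mathbf P\big(V_f(\hat\theta_n)>(1+\eta)d\rho(\alpha)\big)\to0.$$
*The same convergence holds for $\theta_n$ if, in addition, $n^{1/d}=o(d)$.*

For example, $R(2^d,d)/d$ tends to about $0.232$. The proof shows that $d\rho(\alpha)$ is, to first order, the worst-case regret of the best point of $S_n$. Hence, when $\log n$ is of order $d$, the sample is an asymptotically minimax grid, and a good enough point of this grid can be recognized without knowing $f$. This conclusion survives in the presence of several modes.

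**Corollary 2.1 (MIXTURES)** *Let $d\to\infty$, $(\log n)/d\to\alpha\in(0,\infty)$ and $\log(1/w)=o(d)$. Then, for every $\eta>0$, uniformly under* **H3**,
$$\mathbf P\big(V_f(\theta_n)>(1+\eta)d\rho(\alpha)\big)\to0.$$
*No estimate has this property with a constant smaller than $\rho(\alpha)$.*

Finally, little is lost in fixed dimension. Suppose that **H1** holds and that $f(\theta)-f(x)$ is of exact order $\|x-\theta\|^\beta$ near the mode $\theta$. Applying (2.3) with $p$ of order $r^d$ and $\varepsilon=r^\beta$ gives $\|\hat\theta_n-\theta\|=O_P(r)$ for $r=n^{-1/(d+2\beta)+\eta}$ and any small $\eta>0$. The exponent $1/(d+2\beta)$ is the minimax exponent found in [3].

## 3 Proofs

### 3.1 Proof of Theorem 2.1

Both parts of the theorem are covered by the following setting: $h\le f$ is a unimodal function, $\lambda>0$, and
$$\int_{\{h\ge\lambda\}}h\ge p,\tag{3.1}$$
where $p$ satisfies (2.1). For the last assertion, take $h=wg$ and replace $p$ by $wp$. Rounding $\varepsilon$ down to a power of $2$ multiplies $\psi$ by at most $2$. At the cost of enlarging $C_1$, we may thus assume that $\varepsilon=2^{-j_0}$. We write $\psi=\psi(d,\varepsilon)$ and use repeatedly that $d$ and $L$ are at most $e^{C\psi}$.

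The argument rests on two statements, proved in Sections 3.2 and 3.3.

**Lemma 3.1** *With probability at least $1-1/n$, one has $|\sqrt{\mu_m(A)}-\sqrt{\mu(A)}|\le\Delta_j$ for all $j\ge1$ and all sets $A=W\cap H$, where $W\in\mathcal W_j$ and $H$ is a half-space.*

**Proposition 3.1** *Assume (3.1) and (2.1), with $C_1$ large enough. With probability at least $1-1/n$, there exist $W_0\in\mathcal W_{j_0}$ and $x_0\in\mathbb Q^d$ such that, for every half-space $H\ni x_0$,*
$$\mu(W_0\cap H)\ge e^{-C_2\psi}p\qquad\text{and}\qquad\mu(W_0\cap H)\ge(1-\varepsilon/4)\lambda|W_0\cap H|.$$
*The constant $C_2$ does not depend on $C_1$.*

Windows are bounded, so both statements also apply to whole windows.

**Proof of Theorem 2.1** We work on the intersection of the two events above, which depends only on the first two blocks. For $A$ as in Lemma 3.1,
$$Q_j(A)>0\ \Longrightarrow\ \mu(A)\ge\Delta_j^2\ \text{ and }\ Q_j(A)\le\mu(A)/|A|,\tag{3.2}$$
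$$\mu(A)\ge(16\Delta_j/\varepsilon)^2\ \Longrightarrow\ Q_j(A)\ge(1-\varepsilon/4)\,\mu(A)/|A|.\tag{3.3}$$
Since $\Delta_j^2\ge(\log n)/m$ and $\mu$ is absolutely continuous, (3.2) shows that the scores are bounded. Hence $\hat W$ and $\hat\theta_n$ are well defined.

By Proposition 2.1, $\Delta_{j_0}^2\le e^{C\psi}(\log n)/n$. If $C_1$ is large enough, (3.3) therefore applies to all the sets of Proposition 3.1, and gives
$$Q_{j_0}(W_0\cap H)\ge(1-\varepsilon/4)^2\lambda\qquad\text{for all }H\ni x_0.$$
As (2.1) implies $1/n\le\varepsilon/2$, it follows that
$$f_n(\hat\theta_n)\ge(1-\varepsilon)\lambda\qquad\text{and}\qquad Q_{\hat\jmath}(\hat W)\ge(1-\varepsilon)\lambda.\tag{3.4}$$

By (3.2) and (3.4), $\mu(\hat W)\ge\lambda|\hat W|/2$ and $\mu(\hat W)\ge(\log n)/m$. The third block thus misses $\hat W$ with conditional probability at most $1/n$. Given that it does not, $\theta_n$ has density $f\mathbf 1_{\hat W}/\mu(\hat W)$, under which the set $\{f<a\lambda\}$ has probability at most $a\lambda|\hat W|/\mu(\hat W)\le2a$. This proves (2.2) and its extension.

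Assume now **H1**, and let $f(x)<\infty$. The set $\{f>f(x)\}$ is convex and does not contain $x$. Hence there is a half-space $H\ni x$ on which $f\le f(x)$ almost everywhere. By (3.2), $Q_j(W\cap H)\le f(x)$ for all $j$ and $W\in\mathcal W_j$. Thus $f_n\le f$ everywhere, and (2.3) follows from (3.4). ■

### 3.2 Proof of Lemma 3.1

We use the relative deviation inequalities of Vapnik and Chervonenkis ([4], Theorem 5.1). If a class of sets has at most $\mathcal S$ traces on any $2m$ points, then each of the quantities
$$\sup_A\frac{\mu(A)-\mu_m(A)}{\sqrt{\mu(A)}},\qquad\sup_A\frac{\mu_m(A)-\mu(A)}{\sqrt{\mu_m(A)}}$$
exceeds $t>0$ with probability at most $4\mathcal Se^{-mt^2/4}$. Consequently, $\sup_A|\sqrt{\mu_m(A)}-\sqrt{\mu(A)}|$ exceeds $t$ with probability at most $8\mathcal Se^{-mt^2/4}$.

Condition on the first block and fix $j$. There are at most $n^{d+1}$ frames, half-spaces have at most $(2m+1)^{d+1}\le n^{d+1}$ traces, and a simplex is an intersection of $d+1$ half-spaces. We may therefore take
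$$\mathcal S=2n^{(d+1)(d+2)}\operatorname{card}\mathcal D_{2^{-j}}.$$
With $t=\Delta_j$, the probability of failure is at most $2^{-j}/n$. Summing over $j$ concludes. ■

### 3.3 Proof of Proposition 3.1

We first check that random points provide a suitable frame.

**Lemma 3.2** *Let $Y_0,\ldots,Y_d$ be independent and uniform on a convex body $K$, and let $\Phi$ be the affine map sending $0,e_1,\ldots,e_d$ to $Y_0,\ldots,Y_d$. Then $\Phi^{-1}(K)\in\mathcal K$ with probability at least $1/2$.*

**Proof of Lemma 3.2** Almost surely, $\Phi$ is bijective and $\Sigma\subset\Phi^{-1}(K)$. The $i$-th coordinate of $\Phi^{-1}(x)$ is $\ell(x)/\ell(Y_i)$, where $\ell$ is an affine function vanishing at the other $d$ points, normalized by $\max_K|\ell|=1$.

Condition on these $d$ points. The interval $\ell(K)$ has length at least $1$. For each $y$ in this interval, $K$ contains the two cones with base $K\cap\{\ell=y\}$ and apexes at points where $\ell$ is minimal and maximal. Comparing volumes shows that the density of $\ell(Y_i)$ is at most $d$. Hence $\mathbf P(|\ell(Y_i)|<1/(4d^2))\le1/(2d)$, and a union bound over $i=1,\ldots,d$ ends the proof. ■

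We also need Rado's theorem [17]: for a finite measure $\nu$ on $\mathbb R^d$, there is a point $x$ such that $\nu(H)\ge\nu(\mathbb R^d)/(d+1)$ for all half-spaces $H\ni x$. If $\nu$ is absolutely continuous with bounded support, thin slabs have uniformly small measure. A nearby rational point then has the same property with $1/(4d)$ in place of $1/(d+1)$. We call it a *deep point* of $\nu$.

**Proof of Proposition 3.1** Put $K_u=\{h\ge u\}$ and $\lambda'=8d^{d+1}\lambda$. For $u>0$, $K_u$ is convex with finite volume. If this volume is positive, the closure of $K_u$ is a convex body.

*Case 1: $\int_{K_{\lambda'}}h\ge p/2$.* A convex body lies in the image of its largest inscribed simplex under the homothety of ratio $-d$ about the centroid of that simplex. Hence some simplex $W_0\supset K_{\lambda'}$ with rational vertices satisfies
$$|W_0|\le2d^d|K_{\lambda'}|\le2d^d\mu(W_0)/\lambda'.$$
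Let $x_0$ be a deep point of the restriction of $\mu$ to $W_0$. For $H\ni x_0$, we get $\mu(W_0\cap H)\ge\mu(W_0)/(4d)$, which is at least $p/(8d)$ and at least $\lambda|W_0|$.

*Case 2: $\int_{K_{\lambda'}}h<p/2$.* By (3.1),
$$\frac p2\le\int_{\{\lambda\le h<\lambda'\}}h\le\lambda|K_\lambda|+\int_\lambda^{\lambda'}|K_u|\,\mathrm du\le\Big(1+\log\frac{\lambda'}\lambda\Big)\sup_{u\ge\lambda}u|K_u|.$$
Since $1+\log(\lambda'/\lambda)<4d^2$, there is $u\ge\lambda$ such that $\pi=u|K_u|\ge p/(8d^2)$. Let $K$ be the closure of $K_u$.

As $f\ge u\mathbf 1_K$ almost everywhere, $\mu$ is a mixture giving weight $\pi$ to the uniform law on $K$. By Chernoff's bound and (2.1), the first block contains at least $(d+1)\lceil\log_2(2n)\rceil$ draws from this component, except with probability $1/(2n)$. Split them into groups of $d+1$. By Lemma 3.2, except with a further probability $1/(2n)$, some frame $\Phi$ satisfies $\Phi^{-1}(K)\in\mathcal K$. Proposition 2.1 then yields $W_0\in\mathcal W_{j_0}$ with
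$$|W_0|\ge e^{-C_0\psi}|K|,\qquad|W_0\setminus K|\le\varepsilon|W_0|/(16d).$$
Let $x_0$ be a deep point of the Lebesgue measure on $W_0$. For $H\ni x_0$, we have $|W_0\cap H|\ge|W_0|/(4d)$, so that
$$\mu(W_0\cap H)\ge u|W_0\cap H\cap K|\ge(1-\varepsilon/4)\,u|W_0\cap H|\ge\frac{\pi e^{-C_0\psi}}{8d}.$$
Both required inequalities follow. ■

### 3.4 Proof of Proposition 2.1

Let $G$ and $G'$ be independent standard Gaussian vectors of $\mathbb R^d$, with density $\gamma$. For a map $U:\mathbb R^d\to\mathbb R^d$, put $\|U\|_2^2=\mathbf E\|U(G)\|^2$. Let $\Pi_k$ be the associated orthogonal projection onto polynomial maps of degree at most $k$.

The next lemma says that smoothing a transport map makes it nearly polynomial, while the image law stays inside the body and remains well spread. It relies on the classical principle that mollification preserves lower bounds in the Monge–Ampère equation.

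**Lemma 3.3** *Let $K\subset RB$ be a convex body and let $s>0$. There is a smooth map $U_K:\mathbb R^d\to K$ such that $U_K(G)$ has a density bounded by $e^{sd/2}/|K|$, and*
$$\|U_K-\Pi_kU_K\|_2\le R(1+s)^{-k/2}\qquad\text{for all }k\ge0.$$

**Proof of Lemma 3.3** By Brenier's theorem [5], there is a convex function $\varphi$ on $\mathbb R^d$ such that $\nabla\varphi(G)$ is uniform on $K$. Its gradient lies in $K$ almost everywhere, so $\varphi$ is Lipschitz. The distributional Hessian of $\varphi$ is a measure with values in positive semidefinite matrices. Let $\mathrm H\varphi$ be the density of its absolutely continuous part. By McCann's theorem ([15], Theorem 4.4; see also [21], Theorem 4.8),
$$\det\mathrm H\varphi=|K|\gamma\qquad\text{almost everywhere.}$$

Define $U_K(x)=\mathbf E\nabla\varphi(x+\sqrt s\,G')$. This map is smooth, and takes its values in $K$ by convexity. Its Jacobian matrix $\mathrm DU_K$ is the Gaussian convolution of the distributional Hessian. Dropping the singular part gives, in the order of symmetric matrices,
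$$\mathrm DU_K(x)\ge\mathbf E\,\mathrm H\varphi(x+\sqrt s\,G').$$
Since $\log\det$ is increasing and concave,
$$\log\det\mathrm DU_K(x)\ge\mathbf E\log\big(|K|\gamma(x+\sqrt s\,G')\big)=\log\big(|K|\gamma(x)\big)-sd/2.$$
In particular, $\mathrm DU_K$ is positive definite everywhere, so $U_K$ is a diffeomorphism onto its image. The density of $U_K(G)$ at $U_K(x)$ equals $\gamma(x)/\det\mathrm DU_K(x)$, which is at most $e^{sd/2}/|K|$.

Finally, let $r=(1+s)^{-1/2}$ and $T(y)=\nabla\varphi(y/r)$. Then $U_K(x)=\mathbf E\,T(rx+\sqrt{1-r^2}\,G')$. By Mehler's formula, the Hermite component of degree $i$ of $U_K$ is $r^i$ times that of $T$. As $\|T\|_2\le R$, the last assertion follows. ■

**Proof of Proposition 2.1** The simplex $\Sigma$ contains a ball of radius $1/(2d)$. After one fixed similarity, we may assume that $B\subset K\subset RB$ for all $K\in\mathcal K$, where $R=16d^4$. Set
$$s=\min(1,\psi/d),\qquad\eta=\frac{\sqrt\varepsilon}{64d^2},\qquad k=\Big\lceil\frac{2\log(R/\eta)}{\log(1+s)}\Big\rceil\le\frac{CL}s.$$

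*Grouping the bodies.* The maps $\Pi_kU_K$ lie in a ball of radius $R$ of a Euclidean space of dimension $D=d\binom{d+k}k$. Partition this ball into at most $(3R/\eta)^D$ cells of diameter at most $2\eta$, and group the bodies accordingly. By Lemma 3.3, two bodies of the same group satisfy
$$\|U_K-U_{K'}\|_2\le4\eta.\tag{3.5}$$

Let us count the groups. Write $J=\log(e+d/L)$, so that $\psi^2=dLJ$. If $s<1$, then $k\le\bar k=C\psi/J$ with $C\ge1$, and $d/\bar k\le\sqrt{dJ/L}\le e^J$. Therefore
$$\log\binom{d+k}k\le\bar k\big(1+\log(1+d/\bar k)\big)\le3\bar kJ\le C\psi.$$
If $s=1$, then $d\le\psi$ and $k\le CL$, so that
$$\log\binom{d+k}k\le d+d\log(1+k/d)\le d+\sqrt{dk}\le C\psi.$$
In both cases, the logarithm of the number of groups is at most $CLD\le e^{C\psi}$.

*One window for each group.* In a nonempty group, choose a body $K_0$ whose volume is at least half the supremum of the volumes. Let $t=1/(2d)$ and let $q$ be the density of $(1-t)U_{K_0}(G)$. Since $0\in K_0$ and $(1-t)^{-d}\le2$, the function $q$ vanishes outside $K_0$ and is bounded by $u_1=2e^{sd/2}/|K_0|$. With $u_0=1/(2|K_0|)$, we have
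$$\int_{u_0}^{u_1}|\{q>u\}|\,\mathrm du\ge\frac12\qquad\text{and}\qquad\log\frac{u_1}{u_0}\le2d.$$
Hence there is $u\in[u_0,u_1]$ such that $S=\{q>u\}$ satisfies $u|S|\ge1/(4d)$. We let $\mathcal D_\varepsilon$ consist of these sets $S$, one for each group.

Let $K$ be any body of the group. First,
$$|S|\ge\frac1{4du_1}\ge\frac{e^{-sd/2}}{16d}|K|\ge e^{-C\psi}|K|.$$
Next, if $\|U_{K_0}(G)-U_K(G)\|\le t$, then $(1-t)U_{K_0}(G)\in(1-t)K+tB\subset K$. By (3.5) and Markov's inequality, $\int_{K^c}q\le64d^2\eta^2$. Consequently,
$$|S\setminus K|\le\frac1u\int_{K^c}q\le256d^3\eta^2|S|=\frac\varepsilon{16d}|S|.\qquad■$$

### 3.5 Proof of Theorem 2.2

We construct two random log-concave densities which increase in opposite directions. Each is restricted to a random convex set, whose missing parts hide the direction of increase. Throughout, $d$ is large in terms of $a$.

Fix $M\ge1$ such that $\exp(1/20-\sqrt M/32)\le a/3$, and set
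$$k=\lfloor\sqrt d\rfloor,\qquad b=\frac1{4k\sqrt M},\qquad\delta=\frac1{20kM}.$$
Write points as $z=(t,x)\in\mathbb R\times\mathbb R^{d-1}$. Consider the cylinder $\Omega=\{|t|\le b,\ \|x\|\le1\}$ and its shell $\Omega'=\{z\in\Omega:\|x\|\ge1-\delta\}$. For $\sigma=\pm1$, define
$$\Lambda_\sigma(z)=M\Big(\frac{(1+\sigma t)^2+\|x\|^2}2\Big)^k,\qquad V_\sigma(z)=M\Big(\frac{(1-\sigma t)^2+\max(\|x\|,1-\delta)^2}2\Big)^k.$$
These functions are convex, and are bounded on $\Omega$ by $Me^{kb}\le2M$. Moreover, $V_\sigma=\Lambda_{-\sigma}$ on $\Omega'$. Let
$$g_\sigma=I^{-1}e^{-V_\sigma-\Lambda_\sigma}\mathbf 1_\Omega$$
be normalized to be a density. By the symmetry $t\mapsto-t$, $I$ does not depend on $\sigma$. Thus $g_+=g_-$ on $\Omega'$, and $g_\sigma\le e^{4M}/|\Omega|$.

Take a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $\nu(\mathrm d\xi,\mathrm du)=\kappa\gamma(\xi)u^{2k-1}\mathrm d\xi\,\mathrm du$. Let $\mathcal C_\sigma$ be the intersection of the half-spaces $\{z:\langle\xi,z+\sigma e_1\rangle\le u\}$ over its points $(\xi,u)$. Then $z\in\mathcal C_\sigma$ exactly when the process avoids
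$$E_z=\{(\xi,u):\langle\xi,z+\sigma e_1\rangle>u\}.$$
As $\nu(E_z)$ is proportional to $\|z+\sigma e_1\|^{2k}$, we can choose $\kappa$ so that $\nu(E_z)=\Lambda_\sigma(z)$ for all $z$. For Borel $F\subset\Omega$, put
$$Z_\sigma(F)=\int_{F\cap\mathcal C_\sigma}g_\sigma e^{\Lambda_\sigma},\qquad f_\sigma=\frac{g_\sigma e^{\Lambda_\sigma}\mathbf 1_{\mathcal C_\sigma}}{Z_\sigma(\Omega)}=\frac{e^{-V_\sigma}\mathbf 1_{\Omega\cap\mathcal C_\sigma}}{I\,Z_\sigma(\Omega)}.$$
If $Z_\sigma(\Omega)=0$, take $f_\sigma$ uniform on $\Omega$. In all cases, $f_\sigma$ satisfies **H2**. Let $P_\sigma^N$ be the law of $N$ independent draws from $f_\sigma$, averaged over the Poisson process.

**Lemma 3.4** *There is $c_a>0$ such that, with $\tau=e^{-3c_a\sqrt d}$ and for $d$ large enough,*

*(i) $\mathbf EZ_\sigma(F)=\int_Fg_\sigma$ and $\operatorname{Var}Z_\sigma(F)\le\tau$ for all Borel $F\subset\Omega$;*

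*(ii) $\int_{\Omega'}g_\sigma\ge1-\tau$;*

*(iii) the total variation distance between $P_+^N$ and $P_-^N$ is at most $2N^2\tau$ for all $N$.*

**Proof of Lemma 3.4** For $z=(t,x)$ and $z'=(t',x')$ in $\Omega$, set $\omega(z,z')=\nu(E_z\cap E_{z'})$. A half-space that misses two points misses their midpoint, so
$$\omega(z,z')\le\Lambda_\sigma\big((z+z')/2\big)\le 2M.$$
If $\langle x,x'\rangle\le1/2$, then $\|(x+x')/2\|^2\le3/4$, and $\omega(z,z')\le M(0.9)^k$ for large $d$. For fixed $x'$, the remaining points $x$ lie in a ball of radius $\sqrt3/2$. Hence
$$\beta:=\sup_{z'\in\Omega}\int\omega(z,z')g_\sigma(z)\,\mathrm dz\le M(0.9)^k+2Me^{4M}(3/4)^{(d-1)/2}.$$
Also, $\int_{\Omega\setminus\Omega'}g_\sigma\le e^{4M-\delta(d-1)}$. Both this integral and $e^{2M}\beta$ are at most $\tau$ if $c_a$ is small enough and $d$ is large. This proves (ii).

The formula for the mean in (i) follows from $\mathbf P(z\in\mathcal C_\sigma)=e^{-\Lambda_\sigma(z)}$. Since $e^y\le1+e^{2M}y$ on $[0,2M]$,
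$$\operatorname{Var}Z_\sigma(F)=\iint_{F\times F}\big(e^{\omega(z,z')}-1\big)g_\sigma(z)g_\sigma(z')\,\mathrm dz\,\mathrm dz'\le\tau.$$

For (iii), we may assume that $N^2\tau<1$. Fix $z_1,\ldots,z_N\in\Omega$ and let $\mathcal E$ be the event that they all belong to $\mathcal C_\sigma$. Then $\mathbf P(\mathcal E)\ge\prod_ie^{-\Lambda_\sigma(z_i)}$. Given $\mathcal E$, the process is Poisson with intensity $\nu$ restricted to the complement of $\bigcup_iE_{z_i}$. Hence, for $z\in\Omega$,
$$e^{\Lambda_\sigma(z)}\mathbf P(z\in\mathcal C_\sigma\,|\,\mathcal E)=\exp\nu\Big(E_z\cap\bigcup_iE_{z_i}\Big)\le1+e^{2M}\sum_i\omega(z,z_i),$$
so that $\mathbf E[Z_\sigma(\Omega)\,|\,\mathcal E]\le1+N\tau$.

By Fubini's theorem, $\mathbf P(\mathcal E,\,Z_\sigma(\Omega)=0)=0$ for almost all $(z_1,\ldots,z_N)$. At such a point, the density of $P_\sigma^N$ is at least
$$\mathbf E\big[Z_\sigma(\Omega)^{-N}\,\big|\,\mathcal E\big]\prod_ig_\sigma(z_i)\ge(1+N\tau)^{-N}\prod_ig_\sigma(z_i)\ge(1-N^2\tau)\prod_ig_\sigma(z_i),$$
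by Jensen's inequality. On $(\Omega')^N$, the last expression does not depend on $\sigma$, and its integral is at least $(1-N^2\tau)(1-\tau)^N\ge1-2N^2\tau$. ■

**Proof of Theorem 2.2** On $\Omega'$, the convexity of $y\mapsto y^k$ and the inequality $1+y\le e^y$ give
$$2M-0.1\le2M(1-\delta)^k\le\Lambda_++\Lambda_-\le2Me^{kb^2/2}\cosh(kb)\le2Me^{k^2b^2}\le2M+0.15.$$
Thus $g_\sigma$ varies on $\Omega'$ by a factor at most $e^{1/4}$. The set $F_\sigma=\{z\in\Omega':\sigma t\ge b/2\}$ fills one quarter of $\Omega'$, so
$$\int_{F_\sigma}g_\sigma\ge(1-\tau)e^{-1/4}/4\ge0.19.$$
By Lemma 3.4 (i) and Chebyshev's inequality, the event
$$\mathcal G_\sigma=\Big[Z_\sigma(\Omega)>0,\ \int_{F_\sigma}f_\sigma\ge1/10\Big]$$
has probability tending to $1$ as $d\to\infty$.

On $F_\sigma$, we have $V_\sigma\le M(1-b/4)^k\le M-\sqrt M/32$. On $\{\sigma t\le0\}$, we have $V_\sigma\ge M(1-\delta)^k\ge M-1/20$. On $\mathcal G_\sigma$, put
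$$\lambda^*=\frac{e^{-M+\sqrt M/32}}{I\,Z_\sigma(\Omega)}\ge\frac{e^{-M}}{|\Omega|}.$$
Then $f_\sigma$ gives mass at least $1/10$ to $\{f_\sigma\ge\lambda^*\}$. By the choice of $M$, $f_\sigma\le a\lambda^*/3$ on $\{\sigma t\le0\}$.

Choose a ball $B'\supset\Omega$ so large that $1/|B'|\le10pa\,e^{-M}/(3|\Omega|)$, and set
$$f=10p\,f_\sigma+(1-10p)\,\mathbf 1_{B'}/|B'|.$$
This density is unimodal, and equals $f_\sigma$ if $p=1/10$. On $\mathcal G_\sigma$, we have $\lambda_p(f)\ge10p\lambda^*$, and therefore
$$f<a\lambda_p(f)\quad\text{on }\{\sigma t\le0\}.\tag{3.6}$$

In a sample of size $n$ from $f$, the number $N$ of draws from $f_\sigma$ is binomial with parameters $n$ and $10p$. By Lemma 3.4 (iii), the averaged laws of the sample for $\sigma=1$ and $\sigma=-1$ are at total variation distance at most
$$2\tau\,\mathbf EN^2\le220\,e^{-c_a\sqrt d}.$$
Hence, for one of the two signs, $T_n$ falls in $\{\sigma t\le0\}$ with averaged probability at least $1/2-o(1)$. For large $d$, this probability is at least $2/5$ for some realization in $\mathcal G_\sigma$. We conclude by (3.6). ■

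### 3.6 Proofs of Theorem 2.3 and Corollary 2.1

We have $\rho(\alpha)\ge e^{-1-\alpha}$ and $(\log\rho)'=-1/(1-\rho)$. In particular, $\log\rho$ is uniformly continuous on $[0,\infty)$, and $\rho$ is Lipschitz away from $0$. The next lemma uses a standard homothety argument; see Klartag and Milman [11] for estimates of this kind.

**Lemma 3.5** *Assume* **H2**. *For all $\alpha'>0$ and $\eta>0$,*
$$\mathbf P\big(V_f(X_1)\le d\rho(\alpha')\big)\ge\frac{e^{-d\alpha'}}{6\sqrt d},\qquad\mathbf P\big(V_f(X_1)>(1+\eta)d\big)\le\big((1+\eta)e^{-\eta}\big)^d.$$

**Proof of Lemma 3.5** Place a mode at the origin, so that $V_f(tx)\le tV_f(x)$ for $0<t\le1$. The function $v(u)=|\{V_f\le u\}|$ then satisfies $v(u)\le(u/r)^dv(r)$ for $u\ge r>0$. Hence
$$\mathbf P(V_f(X_1)>r)\le f(0)\int_r^\infty e^{-u}v(u)\,\mathrm du\le f(0)v(r)\frac{d!}{r^d}\le\frac{e^rd!}{r^d}\,\mathbf P(V_f(X_1)\le r).$$
As $e^rd!/r^d\ge1$, we get $\mathbf P(V_f(X_1)\le r)\ge e^{-r}r^d/(2\,d!)$. The first bound follows with $r=d\rho(\alpha')$ and $d!\le e\sqrt d\,(d/e)^d$.

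For the second one, a change of variables gives $\int e^{-tV_f}\le t^{-d}\int e^{-V_f}$, that is, $\mathbf Ee^{(1-t)V_f(X_1)}\le t^{-d}$. Apply Markov's inequality with $t=1/(1+\eta)$. ■

**Proof of Theorem 2.3** *Lower bound.* Let $f_0(x)=\exp(-x_1-\cdots-x_d)$ on $[0,\infty)^d$. Put $r=d\rho(\alpha+(\log4)/d)$ and $A=\{V_{f_0}<r\}$. Under $f_0$, the variable $V_{f_0}(X_1)$ is a sum of $d$ independent standard exponential variables, and Chernoff's bound gives $\int_Af_0\le1/(4n)$.

Let $f_1$ be proportional to $f_0\mathbf 1_{A^c}$. It satisfies **H2**, and the laws of the two samples are at total variation distance at most $1/4$. Suppose that $R(n,d)<r$. Then some estimate falls in $A$ with probability at least $2/3$ under $f_0$. The same estimate does so with probability at most $1/3$ under $f_1$, since $V_{f_1}=\infty$ on $A$. This is impossible, so
$$R(n,d)\ge d\rho\big(\alpha+(\log4)/d\big)=(1+o(1))\,d\rho(\alpha).\tag{3.7}$$

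*Upper bound.* By passing to subsequences, it is enough to treat the case $\alpha\to0$ and the case where $\alpha$ stays away from $0$. In the first case, the estimate $X_1$ suffices, by Lemma 3.5. In the second case, define
$$\alpha'=\alpha-\frac1d\log\Big(6\sqrt d\,\varepsilon^{-2}e^{C_1\psi(d,\varepsilon)}\log n\Big),\qquad p=\frac{e^{-d\alpha'}}{6\sqrt d}.$$
If $\alpha'>0$, then (2.1) holds, and Lemma 3.5 gives $\lambda_p(f)\ge e^{-d\rho(\alpha')}\sup f$.

Take first $\varepsilon=e^{-\alpha}/2$. Then $L=\alpha+\log(4d)=o(d)$, so $\psi=o(d)$ and $\alpha-\alpha'\to0$. By (2.3), with probability at least $1-2/n$,
$$V_f(\hat\theta_n)\le d\rho(\alpha')+2\varepsilon=(1+o(1))\,d\rho(\alpha).$$

Take next $\varepsilon=1/2$. Then $\alpha-\alpha'=O(\log d/\sqrt d)$. By (2.2), with probability at least $1-2a-3/n$,
$$V_f(\theta_n)\le d\rho(\alpha')+\log(1/a).\tag{3.8}$$
With $a=1/d$, (3.7) and (3.8) give $R(n,d)=d\rho(\alpha)+O(\sqrt d\log d)$. Finally, if $n^{1/d}=o(d)$, then $d\rho(\alpha)\to\infty$, and (3.8) with $a=1/(d\rho(\alpha))$ proves the assertion on $\theta_n$. ■

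**Proof of Corollary 2.1** Write $f=\sum_iw_if_i$ and choose $i$ maximizing $w_i\sup f_i$. There are at most $1/w$ components, so $w_i\sup f_i\ge w\sup f$. Let $\alpha'$ be as in (3.8), and put $\alpha''=\alpha'-d^{-1}\log(1/w)$, which tends to $\alpha$.

Apply Lemma 3.5 to $f_i$, and the last assertion of Theorem 2.1 with $g=f_i$, weight $w_i$, $p=e^{-d\alpha''}/(6\sqrt d)$ and $a=1/d$. With probability at least $1-2/d-3/n$,
$$V_f(\theta_n)\le d\rho(\alpha'')+\log(1/w)+\log d=(1+o(1))\,d\rho(\alpha).$$
The constant cannot be improved, by (3.7), because **H2** implies **H3**. ■

## References

[1] Abraham, C., Biau, G. and Cadre, B. (2003). Simple estimation of the mode of a multivariate density. *The Canadian Journal of Statistics.* **31** 23–34.

[2] Abraham, C., Biau, G. and Cadre, B. (2004). On the asymptotic properties of a simple estimate of the mode. *ESAIM: Probability and Statistics.* **8** 1–11.

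[3] Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electronic Journal of Statistics.* **16** 2774–2795.

[4] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics.* **9** 323–375.

[5] Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics.* **44** 375–417.

[6] Dasgupta, S. and Kpotufe, S. (2014). Optimal rates for k-NN density and mode estimation. *Advances in Neural Information Processing Systems.* **27** 2555–2563.

[7] Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete and Computational Geometry.* **46** 29–47.

[8] Elekes, G. (1986). A geometric inequality and the complexity of computing volume. *Discrete and Computational Geometry.* **1** 289–292.

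[9] Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Archiv der Mathematik.* **69** 515–522.

[10] Hengartner, N.W. and Stark, P.B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *The Annals of Statistics.* **23** 525–550.

[11] Klartag, B. and Milman, V.D. (2005). Geometry of log-concave functions and measures. *Geometriae Dedicata.* **112** 169–182.

[12] Klemelä, J. (2005). Adaptive estimation of the mode of a multivariate density. *Journal of Nonparametric Statistics.* **17** 83–105.

[13] Klivans, A.R., O'Donnell, R. and Servedio, R.A. (2008). Learning geometric concepts via Gaussian surface area. *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science.* 541–550.

[14] Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

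[15] McCann, R.J. (1997). A convexity principle for interacting gases. *Advances in Mathematics.* **128** 153–179.

[16] Parzen, E. (1962). On estimation of a probability density function and mode. *The Annals of Mathematical Statistics.* **33** 1065–1076.

[17] Rado, R. (1946). A theorem on general measure. *Journal of the London Mathematical Society.* **21** 291–300.

[18] Sager, T.W. (1979). An iterative method for estimating a multivariate mode and isopleth. *Journal of the American Statistical Association.* **74** 329–339.

[19] Sinha, K. and Tosh, C. (2026). Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175.

[20] Tsybakov, A.B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission.* **26** 31–37.

[21] Villani, C. (2003). *Topics in Optimal Transportation.* American Mathematical Society, Providence.
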